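\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Fbar}{\overline{F}}
\newcommand{\leqst}{\leq_{st}}
\newcommand{\geqst}{\geq_{st}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Stochastic Ordering of $k$-out-of-$n$ Systems by the Strength of Archimedean Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a change of Archimedean survival copula can, by itself, stochastically order a $k$-out-of-$n$ system with $1<k<n$. For identically distributed components with a continuous distribution, we characterise the comparable pairs within each of the Clayton, Gumbel, Frank and Ali--Mikhail--Haq families. The last two families contain no such pair, and exactly one of the first two does: beyond an explicit parameter value, either the system lifetime decreases with the Clayton parameter, or it increases with the Gumbel parameter. The alternative is decided by an index of the structure that never vanishes and changes sign within one unit of $k=p_0n$, where $p_0=\exp(-e^{-\gamma_E})\approx0.5704$ and $\gamma_E$ is Euler's constant.

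For Gumbel copulas we also obtain exact criteria in the proportional hazard rates model. These compare a homogeneous system with a more dependent one, which may be heterogeneous when its copula parameter is at least $2$.
\end{abstract}

\section{Introduction}

Components that share an environment or a load have dependent lifetimes, and the strength of this dependence is often the least well known part of a reliability model. It is then useful to know whether stronger dependence makes the system better or worse at every mission time. This is a comparison in the usual stochastic order, for which \cite{SS2007} is the standard reference.

For the two extreme structures the answer is simple. A series system gains when its survival copula increases, and a parallel system loses when its ordinary copula increases. For Archimedean copulas with generators $\psi_1$ and $\psi_2$, such an increase follows from the super-additivity of $\psi_2^{-1}\circ\psi_1$, as in \cite{LF2015}. \cite{AHO2026} combine this condition with monotonicity and majorization arguments to compare series and parallel systems whose marginals are transformations of a baseline. For the intermediate structures, however, their Theorem~3.16 requires the same copula in both systems. Since the two extremes react in opposite directions, it is natural to ask whether an intermediate system can be ordered by its dependence at all and, if so, which extreme it follows.

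Relations between properties of a copula and comparisons of coherent systems are studied in \cite{NDF2021}. \cite{NM2020} compare systems with different Archimedean generators and a common time transformation, so that the marginals change with the generator. For fixed identical marginals, \cite{Torrado2026} expands the departure of a $k$-out-of-$n$ reliability from its value under independence in Legendre polynomials, and shows that these departures add up to zero over $k$. For independent exponential components, \cite{BP2006} characterise the dominance of a heterogeneous system over a homogeneous one, and \cite{Yu2021} proves that the two are star ordered. We are not aware of an earlier criterion ordering an intermediate system with fixed marginals along one of the classical Archimedean families.

In this paper, we answer the question for identically distributed components within each of the four families used in \cite{AHO2026}. The answer depends on one function $m$, determined by $k$ and $n$, and on the index $\kappa=m'(0)$, which is never zero. If $\kappa>0$, the system follows the parallel one: it deteriorates as the Clayton parameter grows beyond an explicit threshold, and no pair within any of the other three families orders it. If $\kappa<0$, it follows the series one, and the Gumbel family takes the place of the Clayton family (Theorem~\ref{thm:dichotomy}). The boundary is not at the median, but near $k=0.57n$. In particular, the $2$-out-of-$3$ system is on the parallel side and the $3$-out-of-$4$ system is on the series side.

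The proofs rest on a single crossing property for Clayton copulas and on a star ordering for Gumbel copulas. The latter also measures exactly how much component quality may be traded for dependence in the proportional hazard rates (PHR) model (Theorem~\ref{thm:gumbel}). For arbitrary generators we prove necessary conditions only. They show that $\kappa$ fixes the direction of any ordering along a sequence tending to the comonotone copula, or between super-additive pairs with distinct indices of regular variation in the relevant tail.

\section{Notations and some preliminary results}

Throughout, $1<k<n$ and $r=n-k+1$. A $k$-out-of-$n$ system works while at least $k$ of its components do, so its lifetime is the order statistic $X_{r:n}$. We denote by $F$ a continuous distribution function, and $\Fbar=1-F$. The words increasing and decreasing are used in the weak sense.

\begin{definition}
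We write $X\leqst Y$ if $\Prob(X>x)\leq\Prob(Y>x)$ for every $x$. For positive variables with quantile functions $Q_X$ and $Q_Y$, we write $X\leq_*Y$, the star order, if $Q_Y/Q_X$ is increasing on $(0,1)$.
\end{definition}

\subsection{Archimedean copulas and system reliability}

A generator is a continuous $n$-monotone function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. With $\phi=\psi^{-1}$, it defines the copula $C_\psi(u_1,\ldots,u_n)=\psi(\sum_i\phi(u_i))$; see \cite{MN2009}. The families of interest are listed in Table~\ref{tab:gen}, and we allow every parameter value that gives a generator. Where the formula is undefined at $\gamma=0$, this value stands for independence. In each family, super-additivity holds for increasing positive parameters \cite[Example~2.6]{AHO2026}.

\begin{table}[h!]
\centering
\caption{The four families of generators.}
\label{tab:gen}
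\medskip
\begin{tabular}{lll}
\hline
Family & $\psi(t)$ & Parameter range\\
\hline
Clayton & $(1+\gamma t)_+^{-1/\gamma}$ & $\gamma\geq-1/(n-1)$\\[3pt]
Gumbel & $\exp(-t^{1/\gamma})$ & $\gamma\geq1$\\[3pt]
Frank & $-\frac1\gamma\log\bigl(1-(1-e^{-\gamma})e^{-t}\bigr)$ & $\gamma\geq0$ and some negative values\\[3pt]
Ali--Mikhail--Haq (AMH) & $(1-\gamma)/(e^t-\gamma)$ & $0\leq\gamma<1$ and some negative values\\
\hline
\end{tabular}
\end{table}

Let $\mathbf{X}=(X_1,\ldots,X_n)$ have \emph{survival} copula $C_\psi$, and put $u_i=\Prob(X_i>x)$. By inclusion-exclusion,
\begin{equation}
\label{eq:incl}
\Prob(X_{r:n}>x)=\sum_{j=k}^n(-1)^{j-k}\binom{j-1}{k-1}\sum_{|I|=j}\psi\Bigl(\sum_{i\in I}\phi(u_i)\Bigr).
\end{equation}
If all the marginals equal $F$, this is $R_\psi(\Fbar(x))$, where
\begin{equation}
\label{eq:R}
R_\psi(u)=\sum_{j=k}^nc_j\,\psi(j\phi(u)),\qquad c_j=(-1)^{j-k}\binom{j-1}{k-1}\binom nj,\qquad \sum_{j=k}^nc_j=1.
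\end{equation}
When comparing two systems, $\mathbf{X}$ and $\mathbf{Y}$ have generators $\psi_1$ and $\psi_2$, and we write $R_i=R_{\psi_i}$. Unless other marginals are specified, all the components have distribution function $F$. Then $X_{r:n}\leqst Y_{r:n}$ if and only if $R_1\leq R_2$ on $(0,1)$.

\begin{remark}
If $C_\psi$ is the ordinary copula of $\mathbf{X}$, it is the survival copula of $-\mathbf{X}$, and $\Prob(X_{k:n}\leq x)=R_\psi(F(x))$. The comparisons in the usual stochastic order proved below then hold for $X_{k:n}$ and $Y_{k:n}$ with the direction reversed, proportional reversed hazard rates replacing the PHR model.
\end{remark}

\subsection{An index of the structure}

Let $V$ be the lifetime of the system when its components are independent standard exponentials. Then $\Prob(V>x)=\sum_jc_je^{-jx}$, and $V$ has the strictly log-concave density
\begin{equation}
\label{eq:f}
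f(x)=\sum_{j=k}^njc_je^{-jx}=k\binom nk e^{-kx}(1-e^{-x})^{n-k},\qquad x>0.
\end{equation}

\begin{definition}
The moment function and the index of the $k$-out-of-$n$ structure are
\[
m(s)=\sum_{j=k}^nc_j\,j^{-s},\qquad \kappa=m'(0)=-\sum_{j=k}^nc_j\log j.
\]
\end{definition}

By \eqref{eq:f}, $m(s)=\E V^s/\Gamma(1+s)>0$ for $s>-1$, hence $\kappa=\E\log V+\gamma_E$. Moreover, $m(0)=1$, $m(-1)=f(0)=0$ and $m(\infty)=0$. The next lemma is a case of a classical moment inequality \citep{KPB1961,Borell1973}. We recall the argument, as we need strictness and negative exponents.

\begin{lemma}
\label{lem:m}
The function $m$ is strictly log-concave on $(-1,\infty)$. Consequently, there is $s^*>-1$, with the sign of $\kappa$, such that $m$ is strictly increasing on $[-1,s^*]$ and strictly decreasing on $[s^*,\infty)$.
\end{lemma}
\begin{proof}
Given $-1<s_1<s<s_2$, choose $A,\lambda>0$ with $m(s_i)=A\lambda^{-s_i}$, $i=1,2$. The function $d(x)=f(x)-A\lambda e^{-\lambda x}$ is orthogonal to $x^{s_1}$ and $x^{s_2}$, so it changes sign at least twice. By the strict log-concavity of $f$, its signs are exactly $-,+,-$. As $z\mapsto z^{(s-s_1)/(s_2-s_1)}$ is strictly concave, there are constants $B_1,B_2$ such that $x^s-B_1x^{s_1}-B_2x^{s_2}$ has the sign of $d(x)$ everywhere. Hence $\int_0^\infty x^sd(x)\,dx>0$, that is, $m(s)>A\lambda^{-s}$. The second statement follows from $m(-1)=m(\infty)=0$.
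\end{proof}

\begin{proposition}
\label{prop:kappa}
The index $\kappa$ is never zero. With $p_0=\exp(-e^{-\gamma_E})=0.57037\ldots$, we have $\kappa>0$ if $k\leq p_0n$, and $\kappa<0$ if $k\geq p_0n+0.79$.
\end{proposition}
\begin{proof}
We have $e^{-\kappa}=\prod_jj^{c_j}$, where the $c_j$ are nonzero integers. For the first statement it is thus enough to find a prime dividing exactly one of the $r$ integers $k,\ldots,n$. If $k\leq r$, then $k\leq(n+1)/2$, and Bertrand's postulate provides such a prime in $(n/2,n]$. If $k>r$, we use Sylvester's theorem: a product of $r$ consecutive integers greater than $r$ has a prime factor greater than $r$ \citep{Erdos1934}. This prime cannot divide two of the factors.

Next, $\E V=\sum_{j=k}^n1/j<\log\frac{n+1/2}{k-1/2}$. For a bound in the other direction, note that $e^{-V}$ has the Beta$(k,n-k+1)$ distribution, and that $L(p)=(1-p)/(-\log p)=\int_0^1p^s\,ds$ is concave. Taking $U$ with the Beta$(k,n-k)$ distribution,
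\[
\E V^{-1}=\frac{n}{n-k}\,\E L(U)\leq\frac n{n-k}\,L\Bigl(\frac kn\Bigr)=\frac1{\log(n/k)}.
\]
Since $-\log\E V^{-1}<\E\log V<\log\E V$, it follows that
\[
\gamma_E+\log\log\frac nk<\kappa<\gamma_E+\log\log\frac{n+1/2}{k-1/2}.
\]
The lower bound is nonnegative for $k\leq p_0n$. The upper bound is nonpositive for $k\geq p_0n+(1+p_0)/2$, and $(1+p_0)/2<0.79$.
\end{proof}

\section{Stochastic dominance under arbitrary generators}

\subsection{Comparisons valid for every parameter vector}

For series systems, a comparison between two copulas holds for all choices of the marginals at once. We first note that this is impossible for an intermediate system, which is why we fix the marginals afterwards.

\begin{proposition}
\label{prop:rigid}
Let $X_i$ and $Y_i$ both have survival function $\Fbar^{\alpha_i}$, $i=1,\ldots,n$. If $X_{r:n}\leqst Y_{r:n}$ for every $(\alpha_1,\ldots,\alpha_n)\in(0,\infty)^n$, then $C_{\psi_1}=C_{\psi_2}$.
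\end{proposition}
\begin{proof}
At a point $x$ with $0<F(x)<1$, the vector $(u_1,\ldots,u_n)$ in \eqref{eq:incl} runs through $(0,1)^n$. By continuity, the inequality between the two reliabilities holds on $[0,1]^n$. Leave two coordinates $u,v$ free. Setting $k-2$ of the others to $1$ and the rest to $0$ gives $C_{\psi_1}(u,v)\leq C_{\psi_2}(u,v)$ for the bivariate margins. Setting $k-1$ of them to $1$ and the rest to $0$ gives $u+v-C_{\psi_1}(u,v)\leq u+v-C_{\psi_2}(u,v)$. The bivariate margins therefore coincide, and they determine an Archimedean copula by associativity.
\end{proof}

\subsection{The direction of a stochastic dominance}

Under the comonotone copula $\min(u_1,\ldots,u_n)$ the system lives as long as one component, so its reliability is $u$. On a suitable scale, the average departure from this value is the same for all generators.

\begin{theorem}
\label{thm:frullani}
For every generator $\psi$,
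\begin{equation}
\label{eq:frullani}
\int_0^\infty\Bigl(\sum_{j=k}^nc_j\psi(jt)-\psi(t)\Bigr)\frac{dt}t=\kappa,
\end{equation}
as an improper integral. Consequently, $X_{r:n}\leqst X_1$ is possible only if $\kappa<0$, and $X_{r:n}\geqst X_1$ only if $\kappa>0$.
\end{theorem}
\begin{proof}
We use Frullani's computation. As $\varepsilon\to0$ and $K\to\infty$,
\[
\int_\varepsilon^K\bigl(\psi(jt)-\psi(t)\bigr)\frac{dt}t=\int_K^{jK}\psi(t)\frac{dt}t-\int_\varepsilon^{j\varepsilon}\psi(t)\frac{dt}t\longrightarrow-\log j.
\]
Multiplying by $c_j$ and adding gives \eqref{eq:frullani}. The bracket in \eqref{eq:frullani} equals $R_\psi(u)-u$ when $u=\psi(t)>0$, and vanishes when $\psi(t)=0$. It remains to recall that $\kappa\neq0$.
\end{proof}

\begin{corollary}
Assume that $C_{\psi_i}$, $i\geq1$, converges pointwise to the comonotone copula, and that the corresponding system lifetimes form a stochastically monotone sequence. Then this sequence decreases if $\kappa>0$, and increases if $\kappa<0$.
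\end{corollary}
\begin{proof}
By \eqref{eq:R}, $R_{\psi_i}(u)\to u$. An increasing sequence thus satisfies $R_{\psi_1}(u)\leq u$ for all $u$, which forces $\kappa<0$. The decreasing case is symmetric.
\end{proof}

\begin{remark}
The role of $\E\log V$ parallels a theorem of \cite{PST2020}, by which a strict inequality between two means can be turned into stochastic dominance by adding independent noise. Through the radial representation of \cite{MN2009}, their theorem gives a converse to the second statement of Theorem~\ref{thm:frullani}, for some generator. In Section~\ref{sec:families} we instead compare two prescribed generators.
\end{remark}

The index also excludes one of the two directions for a single pair of copulas, provided their tails differ.

\begin{proposition}
\label{prop:tails}
Assume that $\phi_2\circ\psi_1$ is super-additive.
\begin{enumerate}
\item If $\kappa>0$ and $1-\psi_1$, $1-\psi_2$ are regularly varying at $0$ with distinct indices $a_1,a_2\in[0,1]$, then $R_1>R_2$ near $u=1$.
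\item If $\kappa<0$ and $\psi_1$, $\psi_2$ are regularly varying at $\infty$ with distinct indices $-a_1,-a_2\leq0$, then $R_1<R_2$ near $u=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Super-additivity gives $\psi_1(2\phi_1(u))\leq\psi_2(2\phi_2(u))$. In the first case, $(1-\psi_i(j\phi_i(u)))/(1-u)\to j^{a_i}$ as $u\to1$. Hence $a_1>a_2$ and $(1-R_i(u))/(1-u)\to m(-a_i)$, while $m(-a_1)<m(-a_2)$ by Lemma~\ref{lem:m}. In the second case, $\psi_i(j\phi_i(u))/u\to j^{-a_i}$ as $u\to0$. Hence $a_1>a_2$ and $R_i(u)/u\to m(a_i)$, while $m(a_1)<m(a_2)$.
\end{proof}

For generators that are smooth at the origin we shall use a finer expansion.

\begin{lemma}
\label{lem:top}
Assume that $\psi$ is $r$ times continuously differentiable up to $0$, and put $\sigma_\psi=\psi^{(r)}(0)/\psi'(0)^r$. Then $1-R_\psi(u)=\binom nr\sigma_\psi(1-u)^r+o((1-u)^r)$ as $u\to1$.
\end{lemma}
\begin{proof}
Since $1-\sum_jc_je^{-jt}=\Prob(V\leq t)\sim\binom nrt^r$, we have $\sum_jc_jj^i=0$ for $1\leq i<r$, and $-\sum_jc_jj^r/r!=(-1)^r\binom nr$. Taylor's formula gives $1-\sum_jc_j\psi(jt)=(-1)^r\binom nr\psi^{(r)}(0)t^r+o(t^r)$. Substitute $t=\phi(u)\sim-(1-u)/\psi'(0)$.
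\end{proof}

\section{Stochastic comparisons for specific copula families}
\label{sec:families}

We now take $\psi_1$ and $\psi_2$ in the same family, with parameters $\gamma_1$ and $\gamma_2$. When these are positive, we write $a_i=1/\gamma_i$. The Clayton and Gumbel copulas are handled through their gamma and stable frailty representations \citep{MO1988}.

\subsection{The Clayton family}

We shall prove that two Clayton reliabilities can cross in one direction only. Fix $0<\gamma_1<\gamma_2$ and $u\in(0,1)$, and put $b_i=1/(u^{-\gamma_i}-1)$, so that $a_1>a_2$ and $b_1>b_2$. Let $g_i$ and $G_i$ be the density and the distribution function of the gamma law with shape $a_i$ and rate $b_i$, and set $w_i(x)=(1+b_i)\,xg_i(x)/a_i$.

We have $\psi_i(j\phi_i(u))=(1+j/b_i)^{-a_i}=\int_0^\infty je^{-jx}G_i(x)\,dx$. Moreover, $\partial G_i/\partial b_i=xg_i/b_i$ and $u\,db_i/du=b_i(1+b_i)/a_i$, so $u\,\partial G_i/\partial u=w_i$. Therefore, with all integrals over $(0,\infty)$,
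\begin{equation}
\label{eq:gamma}
R_i(u)=\int fG_i,\qquad uR_i'(u)=\int fw_i,\qquad \int e^{-x}G_i=\int e^{-x}w_i=u.
\end{equation}
For real $\lambda$, define $P_\lambda=w_1-w_2-\lambda(G_1-G_2)$. This function tends to $0$ at both ends of $(0,\infty)$, satisfies $\int e^{-x}P_\lambda=0$, and has derivative
\begin{equation}
\label{eq:Pprime}
P_\lambda'=g_1(L_1-\lambda)-g_2(L_2-\lambda),\qquad L_i(x)=(1+b_i)\Bigl(1-\frac{b_ix}{a_i}\Bigr).
\end{equation}

\begin{lemma}
\label{lem:signs}
For each $\lambda<1+b_2$ there are $0<\xi_1(\lambda)<\xi_2(\lambda)$ such that $P_\lambda$ is positive on $(\xi_1,\xi_2)$ and negative outside $[\xi_1,\xi_2]$.
\end{lemma}
\begin{proof}
We first locate the intersection of the lines $L_1$ and $L_2$. Put
\[
\mu_i=\frac{a_i}{b_i}=\frac{u^{-\gamma_i}-1}{\gamma_i},\qquad \nu_i=\frac{a_i}{1+b_i}=\frac{1-u^{\gamma_i}}{\gamma_i}.
\]
By the convexity of the exponential, $\mu_1<\mu_2$ and $\nu_1>\nu_2$. As $L_i(\mu_i)=0$ and $L_i(\nu_i)=1$, we get $L_1(\nu_1)>L_2(\nu_1)$ and $L_1(\mu_1)<L_2(\mu_1)$. The lines thus meet at some $z\in(\nu_1,\mu_1)$, and $L_1'/L_2'>1$.

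The function $\Lambda=\log(g_1/g_2)$ is strictly concave. Since $\mu_1$ is the mean of $g_1$, Jensen's inequality gives $\Lambda(\mu_1)\geq\int g_1\log(g_1/g_2)>0$. The densities $e^{-x}g_i/u$ have the same ratio, and the first has mean $\nu_1$, so also $\Lambda(\nu_1)>0$. Hence $\Lambda(z)>0$.

We now show that $P_\lambda'$ has at most three zeros. If $\lambda=L_1(z)$, then $P'_\lambda=(x-z)(L_1'g_1-L_2'g_2)$, and the claim follows from the strict concavity of $\Lambda$. Otherwise, let $z_i$ solve $L_i(z_i)=\lambda$. Both are positive, as $\lambda<L_i(0)$, and $z_1$ lies strictly between $z$ and $z_2$. On the closed interval with endpoints $z_1$ and $z_2$, the derivative \eqref{eq:Pprime} does not vanish. Elsewhere, it vanishes if and only if
\begin{equation}
\label{eq:zeros}
\Lambda(x)+\log\Bigl(\frac{L_1'}{L_2'}\cdot\frac{x-z_1}{x-z_2}\Bigr)=0.
\end{equation}
Two intervals remain to be considered.
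\begin{enumerate}
\item On the one adjacent to $z_1$, the second term of \eqref{eq:zeros} has second derivative $(x-z_2)^{-2}-(x-z_1)^{-2}<0$. The left-hand side is strictly concave, so there are at most two solutions.
\item On the one adjacent to $z_2$, the second term is positive and strictly decreasing in $|x-z|$, so a solution must satisfy $\Lambda(x)<0$. Since $\Lambda$ is concave and $\Lambda(z)>0$, the points of this interval where $\Lambda<0$ form a subinterval on which $\Lambda$ also decreases in $|x-z|$. There is thus at most one solution.
\end{enumerate}

By Rolle's theorem, $P_\lambda$ has at most two zeros in $(0,\infty)$. The ratio $g_1/g_2$ tends to $0$ at the origin, and decays exponentially at infinity. So \eqref{eq:Pprime} is negative near $0$ and positive near $\infty$, and $P_\lambda$ is negative near both ends. As $\int e^{-x}P_\lambda=0$, it is positive somewhere, and the result follows.
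\end{proof}

\begin{proposition}
\label{prop:cross}
Let $0<\gamma_1<\gamma_2$ and $u\in(0,1)$. If $R_1(u)=R_2(u)$, then $R_1'(u)>R_2'(u)$.
\end{proposition}
\begin{proof}
Let $\omega(x)=e^xf(x)$. Because $1<k<n$, this strictly log-concave function tends to $0$ at both ends of $(0,\infty)$. We look for $\lambda<\lambda_0=1+b_2$ such that $\omega(\xi_1(\lambda))=\omega(\xi_2(\lambda))$. The two zeros are continuous in $\lambda$, as $P_\lambda$ changes sign at each of them.

Since $g_1<g_2$ near both ends, there are $x_1<x_2$ with $G_1(x_1)<G_2(x_1)$ and $G_1>G_2$ on $[x_2,\infty)$. As $\lambda\to-\infty$, we have $P_\lambda(x_1)\to-\infty$, and $P_\lambda(x)\to+\infty$ for each $x\geq x_2$. Hence $\xi_2\to\infty$ while $\xi_1\in(x_1,x_2)$ eventually, so that $\omega(\xi_1)>\omega(\xi_2)$.

For $\lambda=\lambda_0$, we have $L_2-\lambda_0<0$ on $(0,\infty)$ and $L_1(0)-\lambda_0>0$. By \eqref{eq:Pprime}, $P_{\lambda_0}$ is positive on some interval $(0,\varepsilon]$, and it is still negative at some large $K$. As $\lambda\uparrow\lambda_0$, therefore, $\xi_1\to0$ while $\xi_2\in(\varepsilon,K)$ eventually, so that $\omega(\xi_1)<\omega(\xi_2)$.

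The required $\lambda$ thus exists. If $\omega_0$ is the common value of $\omega$ at the two zeros, then $\omega-\omega_0$ has the sign of $P_\lambda$ everywhere. Using \eqref{eq:gamma} and $R_1(u)=R_2(u)$,
\[
u\bigl(R_1'(u)-R_2'(u)\bigr)=\int fP_\lambda=\int(\omega-\omega_0)\,e^{-x}P_\lambda>0.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:clayton}
Let $\mathbf{X}$ and $\mathbf{Y}$ have all their marginals equal to $F$, and Clayton survival copulas with $\gamma_1<\gamma_2$. Then $X_{r:n}\leqst Y_{r:n}$ never holds, and
\[
X_{r:n}\geqst Y_{r:n}\quad\Longleftrightarrow\quad\gamma_1>0\ \text{ and }\ m(1/\gamma_1)\geq m(1/\gamma_2).
\]
If $\gamma_1>0$ and $m(1/\gamma_1)<m(1/\gamma_2)$, then $R_1$ and $R_2$ cross exactly once in $(0,1)$.
\end{theorem}
\begin{proof}
For the Clayton generator, $\sigma_\psi=\prod_{i=1}^{r-1}(1+i\gamma)$. As $2\leq r\leq n-1$, this is strictly increasing in $\gamma\geq-1/(n-1)$. By Lemma~\ref{lem:top}, $R_1>R_2$ near $u=1$, which proves the first statement.

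Assume $\gamma_1>0$. By Proposition~\ref{prop:cross}, $R_1-R_2$ has at most one zero in $(0,1)$, where it passes from negative to positive. Moreover, $R_i(u)/u\to m(a_i)$ as $u\to0$. So there is exactly one crossing if $m(a_1)<m(a_2)$, and $R_1>R_2$ throughout if $m(a_1)>m(a_2)$. If $m(a_1)=m(a_2)$, Lemma~\ref{lem:m} shows that $m(a)>m(a_2)$ for $a\in(a_2,a_1)$. Applying the previous case to $a$, and letting $a\uparrow a_1$, gives $R_1\geq R_2$.

It remains to find, when $\gamma_1\leq0$, a point where $R_1<R_2$. If $\gamma_1=0$, then $R_1(u)=O(u^k)$ and $R_2(u)\sim m(a_2)u$ as $u\to0$. For $\gamma_1<0$, use the bounds $\psi(k\phi(u))\leq R_\psi(u)\leq\binom nk\psi(k\phi(u))$. They show that $R_\psi>0$ on $(0,1)$ for $\gamma\geq0$, whereas for $\gamma<0$ it vanishes exactly when $u\leq(1-1/k)^{-1/\gamma}$. This threshold strictly decreases with $\gamma$, so $R_1(u)=0<R_2(u)$ for some $u$.
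\end{proof}

\subsection{The Gumbel family}

With standard exponential marginals and Gumbel parameter $\gamma=1/a$, the system lifetime, which we denote by $\tau_a$, has survival function
\[
H(a,y)=\sum_{j=k}^nc_j\exp(-yj^a),\qquad y\geq0.
\]
We shall prove that these lifetimes are star ordered. Fix $a\in(0,1)$ and let $(S_y)_{y\geq0}$ be the stable subordinator with $\E e^{-sS_y}=e^{-ys^a}$. For $y>0$, the density of $S_y$ is bounded, continuous and positive on $(0,\infty)$, and unimodal with a positive mode \citep{Sato1999}. For $p>0$, let $q_{p,y}$ be the convolution of this density with $x^{p-1}/\Gamma(p)$. It is continuous and positive on $(0,\infty)$, is taken to be zero elsewhere, and has Laplace transform $s^{-p}e^{-ys^a}$. Comparing Laplace transforms, we get, for $\delta,z,\theta>0$,
\begin{equation}
\label{eq:q}
q_{p+\delta,y}=q_{p,y}*\frac{x^{\delta-1}}{\Gamma(\delta)},\qquad
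q_{p,y+z}(x)=\E\,q_{p,y}(x-S_z),\qquad
q_{p,\theta^ay}(x)=\theta^{p-1}q_{p,y}(x/\theta).
\end{equation}

\begin{lemma}
\label{lem:ratio}
For all $p,\delta,y>0$, the ratio $\rho=q_{p+\delta,y}/q_{p,y}$ is increasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
The function $q_{p,y}$ increases up to the mode of $S_y$. On that interval, the first identity in \eqref{eq:q} gives $\rho(x)\leq x^\delta/\Gamma(1+\delta)$. So $\rho$ extends continuously to $[0,\infty)$ with $\rho(0)=0$, and we may define $\rho^*(x)=\max_{[0,x]}\rho$.

Let $\theta>1$. The second identity, with $z=(\theta^a-1)y$, gives $q_{p+\delta,\theta^ay}(x)\leq\rho^*(x)\,q_{p,\theta^ay}(x)$. By the third, this reads $\theta^\delta\rho(x/\theta)\leq\rho^*(x)$. Taking maxima, $\theta^\delta\rho^*(x/\theta)\leq\rho^*(x)$, so $\rho^*$ is strictly increasing. The maximum of $\rho$ over $[0,x]$ can then be attained only at $x$, which means that $\rho=\rho^*$.
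\end{proof}

\begin{proposition}
\label{prop:star}
If $0<a_2\leq a_1\leq1$, then $\tau_{a_1}\leq_*\tau_{a_2}$.
\end{proposition}
\begin{proof}
Fix $a\in(0,1)$. For $p,y>0$ and $t\geq0$, define
\[
\Phi(p,y,t)=\int_0^\infty q_{p,y}(x)f(t+x)\,dx=\sum_{j=k}^nc_j\,j^{1-p}\exp(-yj^a-jt)>0.
\]
By log-concavity, $f(t+x)/f(x)$ decreases in $x$, while the ratio $\rho$ of Lemma~\ref{lem:ratio} increases. These two functions thus have nonpositive covariance under the density proportional to $q_{p,y}f$. This means that
\[
\Phi(p+\delta,y,t)\leq\frac{\Phi(p+\delta,y,0)}{\Phi(p,y,0)}\,\Phi(p,y,t).
\]
Replace $t$ by $S_z$ and take expectations. As $\E\,\Phi(p,y,S_z)=\Phi(p,y+z,0)$, we find that $\Phi(p+\delta,y,0)/\Phi(p,y,0)$ decreases in $y$. Letting $\delta\to0$, the same is true of $\partial_p\log\Phi(p,y,0)$.

At $p=1-a$ we have $\Phi(p,y,0)=-\partial_yH(a,y)$ and $y\,\partial_p\Phi(p,y,0)=\partial_aH(a,y)$. Let $Q(a,v)$ be the $v$-quantile of $\tau_a$. Differentiating the identity $H(a,Q(a,v))=1-v$ gives
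\[
\partial_a\log Q(a,v)=\partial_p\log\Phi(p,y,0)\Big|_{p=1-a,\;y=Q(a,v)},
\]
which decreases in $v$. Integrating over $a\in(a_2,a_1)$, and using the continuity of $Q$ when $a_1=1$, shows that $\log Q(a_2,v)-\log Q(a_1,v)$ increases in $v$.
\end{proof}

The star order is scale invariant, so it leads to exact criteria in the PHR model. We may also allow heterogeneity, by means of three published results.
\begin{enumerate}
\item[(a)] An order statistic of i.i.d.\ exponentials is smaller in the star order than the same order statistic of independent exponentials with arbitrary rates \citep{Yu2021}.
\item[(b)] The variable $\log S_1$ has a log-concave density if and only if $a\leq1/2$ \citep{Simon2011}.
\item[(c)] Adding an independent variable with a log-concave density preserves the dispersive order \citep{LT1981}. The star order is the dispersive order of the logarithms.
\end{enumerate}
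Below, $\|\beta_I\|=\bigl(\sum_{i\in I}\beta_i^{\gamma_2}\bigr)^{1/\gamma_2}$ for $I\subseteq\{1,\ldots,n\}$.

\begin{theorem}
\label{thm:gumbel}
Let $\mathbf{X}$ and $\mathbf{Y}$ have Gumbel survival copulas with $1\leq\gamma_1\leq\gamma_2$ and $\gamma_2>1$. Let $X_i$ and $Y_i$ have survival functions $\Fbar^{\alpha}$ and $\Fbar^{\beta_i}$, where $\alpha,\beta_i>0$. Assume that $\beta_1=\cdots=\beta_n$, or that $\gamma_2\geq2$. Then
\begin{align*}
X_{r:n}\leqst Y_{r:n}&\quad\Longleftrightarrow\quad\alpha\,m(-1/\gamma_1)\geq\eta:=\sum_{j=k}^n(-1)^{j-k}\binom{j-1}{k-1}\sum_{|I|=j}\|\beta_I\|,\\
X_{r:n}\geqst Y_{r:n}&\quad\Longleftrightarrow\quad\alpha\,k^{1/\gamma_1}\leq\zeta:=\min_{|I|=k}\|\beta_I\|.
\end{align*}
If neither condition holds, the two survival functions cross exactly once, as functions of $\Fbar(x)\in(0,1)$.
\end{theorem}
\begin{proof}
After the change of variable $y=-\log\Fbar(x)$, we may take $F$ to be standard exponential. Then $X_{r:n}$ is distributed as $\tau_{a_1}/\alpha$. We claim that $X_{r:n}\leq_*Y_{r:n}$. For equal $\beta_i$, this is Proposition~\ref{prop:star}.

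In general, $\mathbf{Y}$ is distributed as $((E_i/S_1)^{a_2}/\beta_i)_{i\leq n}$, where the $E_i$ are standard exponentials, $S_1$ has index $a_2$, and all are independent. So $Y_{r:n}$ is distributed as $(V'/S_1)^{a_2}$, where $V'$ is the $r$-th order statistic of independent exponentials with rates $\beta_i^{\gamma_2}$. Likewise, $\tau_{a_2}$ is distributed as $(V/S_1)^{a_2}$. By (a), $V\leq_*V'$. When $\gamma_2\geq2$, (b) and (c) then give $\tau_{a_2}\leq_*Y_{r:n}$, and the claim follows from Proposition~\ref{prop:star}.

The quantile ratio $Q_{Y_{r:n}}/Q_{X_{r:n}}$ is therefore increasing, and we compute its limits from \eqref{eq:incl}. As $y\to0$,
\[
\Prob(X_{r:n}\leq y)=\alpha\,m(-a_1)\,y+o(y),\qquad \Prob(Y_{r:n}\leq y)=\eta y+o(y),
\]
where $\eta=\E[(V')^{-a_2}]/\Gamma(1-a_2)>0$. As $y\to\infty$, the logarithms of the two survival functions are equivalent to $-\alpha k^{a_1}y$ and $-\zeta y$. Hence the ratio increases from $\alpha\,m(-a_1)/\eta$ to $\alpha k^{a_1}/\zeta$, which proves both equivalences.

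If neither condition holds, the ratio passes from below $1$ to above $1$. It cannot equal $1$ on an interval, since the survival functions are analytic in $y$ and distinct.
\end{proof}

\begin{corollary}
\label{cor:gumbel}
Let $\mathbf{X}$ and $\mathbf{Y}$ have all their marginals equal to $F$, and let $1\leq\gamma_1<\gamma_2$.
\begin{enumerate}
\item For the Gumbel survival copulas with these parameters, $X_{r:n}\geqst Y_{r:n}$ never holds, and $X_{r:n}\leqst Y_{r:n}$ if and only if $m(-1/\gamma_1)\geq m(-1/\gamma_2)$.
\item The last inequality also implies $X_{r:n}\leqst Y_{r:n}$ for the generators $\psi_i(t)=\psi(t^{1/\gamma_i})$, whatever the completely monotone generator $\psi$.
\end{enumerate}
\end{corollary}
\begin{proof}
For assertion 1, take $\alpha=\beta_i=1$, so that $\eta=m(-a_2)$ and $\zeta=k^{a_2}<k^{a_1}$. For assertion 2, write $\psi(y)=\E e^{-yW}$ with $W>0$. Then $R_i(\psi(y))=\sum_jc_j\psi(j^{a_i}y)=\E H(a_i,yW)$, and $H(a_1,\cdot)\leq H(a_2,\cdot)$ by assertion 1.
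\end{proof}

\subsection{The Frank and AMH families}

Here the behaviour at the two ends of $(0,1)$ is enough. Define the Eulerian polynomials by $(x\frac d{dx})^j\frac x{1-x}=\frac{xA_j(x)}{(1-x)^{j+1}}$. Then $A_1=1$, $A_j(0)=1$, and $A_j$ has degree $j-1$, with simple negative zeros \citep{Comtet1974}. For $j\geq2$, it is thus strictly increasing to the right of its largest zero, where it changes sign.

\begin{proposition}
\label{prop:frank}
Let $\gamma_1<\gamma_2$ be two admissible parameters of the Frank family, or two of the AMH family. Then $R_1<R_2$ near $u=0$ and $R_1>R_2$ near $u=1$.
\end{proposition}
\begin{proof}
Put $\vartheta=1-e^{-\gamma}$. In both families, $\psi(t)\sim Be^{-t}$ as $t\to\infty$, with $B=1-\gamma$ for AMH and $B=\vartheta/\gamma=\int_0^1e^{-\gamma s}ds$ for Frank. Hence $R_\psi(u)\sim\binom nkB^{1-k}u^k$ as $u\to0$. As $B$ strictly decreases with $\gamma$, the first statement follows. For the second, by Lemma~\ref{lem:top}, it is enough to show that $\sigma_\psi$ strictly increases with $\gamma$.
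\begin{enumerate}
\item (AMH copula) We have $(-1)^r\psi^{(r)}(t)=Be^{-t}A_r(\gamma e^{-t})/(1-\gamma e^{-t})^{r+1}$, and $\sigma_\psi=A_r(\gamma)$. For a generator, this derivative is nonnegative for all $t$. So $\gamma$ is not smaller than the largest zero of $A_r$, and $A_r$ is strictly increasing on that range.
\item (Frank copula) We have $(-1)^r\psi^{(r)}(t)=Be^{-t}A_{r-1}(\vartheta e^{-t})/(1-\vartheta e^{-t})^{r}$, and $\sigma_\psi=B^{1-r}A_{r-1}(\vartheta)$. The first factor is positive and strictly increasing in $\gamma$. The second is $1$ if $r=2$. Otherwise it is nonnegative and strictly increasing, by the argument above.\qedhere
\end{enumerate}
\end{proof}

\subsection{The dichotomy}

We can now collect the results. With $s^*$ as in Lemma~\ref{lem:m}, Proposition~\ref{prop:kappa} allows us to define $\gamma^*=1/|s^*|$. Call two copulas \emph{comparable} if the corresponding system lifetimes are stochastically ordered.

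\begin{theorem}
\label{thm:dichotomy}
Consider a $k$-out-of-$n$ system with $1<k<n$, whose components have a common continuous distribution function and an Archimedean survival copula. Exactly one of the following holds.
\begin{enumerate}
\item $\kappa>0$, as happens whenever $k\leq p_0n$. The system lifetime is stochastically decreasing in the Clayton parameter on $[\gamma^*,\infty)$, and on no larger interval. None of the Gumbel, Frank and AMH families contains two distinct comparable copulas.
\item $\kappa<0$, as happens whenever $k\geq p_0n+0.79$. The system lifetime is stochastically increasing in the Gumbel parameter on $[\gamma^*,\infty)$, and on no larger interval. None of the Clayton, Frank and AMH families contains two distinct comparable copulas.
\end{enumerate}
\end{theorem}
\begin{proof}
The alternative and the ranges of $k$ come from Proposition~\ref{prop:kappa}, and Proposition~\ref{prop:frank} covers the Frank and AMH families.

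If $\kappa>0$, then $s^*>0$. By Lemma~\ref{lem:m}, $m(1/\gamma)$ strictly increases on $(0,\gamma^*]$ and strictly decreases on $[\gamma^*,\infty)$, while $m(-1/\gamma)$ strictly increases on $[1,\infty)$.

If $\kappa<0$, then $-1<s^*<0$. Now $m(-1/\gamma)$ strictly increases on $[1,\gamma^*]$ and strictly decreases on $[\gamma^*,\infty)$, while $m(1/\gamma)$ strictly increases on $(0,\infty)$.

In both cases, Theorem~\ref{thm:clayton} and Corollary~\ref{cor:gumbel} give the conclusion.
\end{proof}

\begin{example}
For the $2$-out-of-$3$ system, $m(s)=3\cdot2^{-s}-2\cdot3^{-s}$ and $\kappa=\log(9/8)$. With independent components, this system is more reliable than one component exactly when $u>1/2$. Since $m(1/4)>1=m(0)$, letting $\gamma_2\to\infty$ in Theorem~\ref{thm:clayton} shows that, under the Clayton survival copula with $\gamma=4$, it is at least as reliable as one component at all times. By Theorem~\ref{thm:frullani}, no Archimedean survival copula gives the opposite dominance. Table~\ref{tab:ex} lists some further structures, with $\gamma^*$ obtained from the equation $m'(s^*)=0$.
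\end{example}

\begin{table}[h!]
\centering
\caption{The ordering family and its threshold for some structures.}
\label{tab:ex}
\medskip
\begin{tabular}{lllll}
\hline
System & $e^\kappa$ & Family & Lifetime on $[\gamma^*,\infty)$ & $\gamma^*$ (rounded)\\
\hline
$2$-out-of-$3$ & $9/8$ & Clayton & decreasing & $7.36$\\
$2$-out-of-$4$ & $6561/4096$ & Clayton & decreasing & $1.70$\\
$3$-out-of-$4$ & $64/81$ & Gumbel & increasing & $5.22$\\
$4$-out-of-$5$ & $625/1024$ & Gumbel & increasing & $3.02$\\
$9$-out-of-$10$ & $10^9/9^{10}$ & Gumbel & increasing & $1.80$\\
\hline
\end{tabular}
\end{table}

\end{document}
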